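\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathsf E}
\newcommand{\prob}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Generic singularities of a stopping boundary]{On the six generic singularities of a Brownian optimal stopping boundary, and the purchase of an annuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite-horizon optimal stopping of a one-dimensional (geometric) Brownian motion with a smooth running reward of at most exponential growth. The reward depends on time and state and obeys no monotonicity or sign condition. We prove that, on any compact set before maturity and for an open dense set of rewards, the free boundary is smooth outside finitely many points. These points are of six types, all of which occur and persist under perturbation. Three lie where the reward is negative: a corner, a parabolic tip and a tip with iterated-logarithm profile. The other three lie where the reward vanishes. They are explicit parabolas, governed by the best constants in the fourth-moment Burkholder--Davis--Gundy inequality. For smooth mortality forces we also settle the two cases of the annuity purchase problem left open by De Angelis and Stabile.
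\end{abstract}

\maketitle

\section{Introduction}

A retiree who holds her savings in a fund must decide when to exchange them for a life annuity. Her mortality force and the price of the annuity both change with age, so the gain from waiting may change sign several times. The set of wealth levels at which she should buy can then appear, move and disappear. This paper describes how such events take place.

In the model of Milevsky and Young \cite{MY} with a single purchase, the optimal date is deterministic. Hainaut and Deelstra \cite{HD} computed thresholds that depend on wealth. De Angelis and Stabile \cite{DS} proved that, for a geometric Brownian fund, the threshold is locally Lipschitz and the value function is $C^1$. They assume that a coefficient $g$, the marginal gain from waiting, keeps one sign. In \cite[Sec.~6]{DS} they leave open two cases where it does not. In one of these they suggest that the stopping region lies between two curves, and they ask for its shape and regularity.

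The same question arises for any time-inhomogeneous stopping problem. The probabilistic results on Lipschitz and $C^1$ boundaries \cite{DS2,DL} concern a boundary that is a graph. They do not cover times at which an interval of stopping or of continuation opens or closes.

In the theory of the parabolic obstacle problem such events are singular points. Their blow-ups are classified in \cite{CPS,BDM,LM}, and the dimension of the singular set is bounded in \cite{MR}. These works require the running reward $h$ to be strictly negative near the free boundary. In optimal stopping this is a real restriction: we shall see that the boundary can meet $\{h=0\}$ in a way that no small perturbation removes. In low-dimensional elliptic problems singular points are generically absent \cite{Mo,FRS}. Here they cannot be avoided, and the question is which ones occur.

We answer it for one-dimensional Brownian motion and smooth rewards, on compact sets before maturity (Theorem \ref{thm:main}). For an open dense set of rewards there are finitely many singular points, each is of one of the six types listed in Section \ref{sec:types}, and each is stable. Every type occurs. At two of them the value function is not differentiable, so the $C^1$ property fails on an open set of problems. To reach a generic reward it is enough to add small deterministic flat and proportional charges to the fund. For the model of \cite{DS} with smooth mortality forces, and under their condition $\ell>0$, we show that there are no singular points whatever the sign of $g$ (Theorem \ref{thm:ann}). This settles their two open cases for such forces.

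Two of the six profiles have been seen before. The parabolic tip is among the self-similar solutions in \cite{BDM}, and Herrero and Vel\'azquez \cite{HV} found the iterated-logarithm rate in the supercooled Stefan problem. To our knowledge the three types on $\{h=0\}$, and the completeness and stability of the list, are new.

Our main tool is the index of Gittins \cite{Gi} (see also \cite{BE}), which we show to be semiconvex in time and space. Sard's theorem then removes most degenerate configurations. Where $h=0$ we use the sharp inequality of Davis \cite{Da}. Where $h<0$ we use the monotonicity formulae of Weiss \cite{We} and Monneau \cite{Mo}, and a Hermite expansion in the manner of Filippas and Kohn \cite{FK}.

Section 2 sets up the problem. Section 3 studies the value function and the index. Section 4 proves the classification. Section 5 treats the annuity purchase and gives examples, and Section 6 contains closing remarks. Two technical lemmas are proved in the Appendix.

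\section{Problem formulation}

\subsection{The financial model}
Let $B$ be a standard Brownian motion and $T<\infty$. The fund follows $dX_t=\nu X_tdt+\sigma X_tdB_t$ with $\sigma>0$. The investor receives a flow $\Pi(t,X_t)$ until she stops, and then a gain $G(t,X_t)$. She discounts at a deterministic rate $r(t)$, which includes her mortality force. By It\^o's formula, the gain from waiting accrues at the rate
\[
H=\Pi+G_t+\nu XG_X+\tfrac12\sigma^2X^2G_{XX}-rG .
\]
In \cite{DS} the flow is linear in $X$ and $G=f(t)(X-K)$, where $f$ is the money's worth of the annuity and $K$ is a fee or a tax incentive. This gives
\begin{equation}\label{eq:H}
H(t,X)=g(t)X+K\ell(t),\qquad \ell=rf-f',
\end{equation}
where $r,g,\ell$ are smooth if the mortality forces are. We write $X=e^{\sigma x+(\nu-\sigma^2/2)t}$ and $h(t,x)=e^{-\int_0^tr}H(t,X)$.

\subsection{The optimisation problem}
Fix $k\ge\sigma$. Let $\cR$ be the Fr\'echet space of $h\in C^\infty([0,T]\times\R)$ for which all the seminorms $\sup e^{-k|x|}|\partial_t^i\partial_x^jh|$ are finite. Let $\cA\subset\cR$ consist of the \emph{affine} rewards $a_0(t)+a_1(t)e^{\sigma x}$. With $Z_s=(s,B_s)$ and $z=(t,x)\in D:=(0,T)\times\R$, we study
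\[
w(z)=\sup_{0\le\tau\le T-t}\E\int_0^\tau h(z+Z_s)\,ds,\qquad h\in\cR .
\]
Put $\cC=\{w>0\}$, $\cS=D\setminus\cC$ and $\cL=\partial_t+\frac12\partial_{xx}$. A superscript $h$ shows the dependence on the reward. A constant is \emph{uniform} if it serves for all pairs $(h,z)$ near the one considered.

We use the following standard facts \cite{PS}. The first time $\tau_z\le T-t$ at which $z+Z$ leaves $\cC$ is optimal. We have $\cL w\le-h$ in distributions, and in $\cC$ the function $w$ is smooth with $\cL w=-h$. For $t<t'$,
\begin{equation}\label{eq:dpp}
w(z)=\sup_{\tau\le t'-t}\E\Big[\int_0^\tau h(z+Z_s)ds+w(z+Z_\tau)\one_{\{\tau=t'-t\}}\Big].
\end{equation}

\subsection{The six types}\label{sec:types}
Centre the coordinates at $z\in\partial\cC$. Suppose that near $z$ the set $\partial\cC\setminus\{z\}$ consists of two $C^\infty$ graphs $b_-(t)<b_+(t)$ that tend to $z$ and separate $\cC$ from the interior of $\cS$. The interval between them \emph{opens} if they are defined for $t>0$, and \emph{closes} if they are defined for $t<0$. With $\alpha=h_t(z)$ and $\beta=\frac12h_{xx}(z)$, the types are as follows.

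\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
Type & Reward at $z$ & Interval & Shape as $t\to0$\\ \hline
I & $h<0$ & stopping, opens & $b_\pm$ smooth up to $0$, $b_-'(0)<b_+'(0)$\\
II & $h<0$ & stopping, closes & $b_\pm\sim\pm\xi_0\sqrt{|t|}$, $0<\xi_0<\infty$\\
III & $h<0$ & continuation, opens & $b_\pm\sim\pm\sqrt{2t\log\log(1/t)}$\\
IV & $h=0$, $\alpha<0<\beta$ & stopping, opens & $b_\pm\sim\pm\sqrt{ut}$\\
V & $h=0$, $\beta<0<\alpha$ & continuation, opens & $b_\pm\sim\pm\sqrt{ut}$\\
VI & $h=0$, $\alpha,\beta<0$ & continuation, closes & $b_\pm\sim\pm\sqrt{ut}$
\end{tabular}
\end{center}

\noindent In types IV--VI we also require $h_x(z)=0$ and
\begin{equation}\label{eq:adm}
\alpha+5\beta+2\sqrt6\,|\beta|<0,
\end{equation}
and $u$ is defined by
\begin{equation}\label{eq:u}
\frac{u(u-1)}{u-3}=-\frac\alpha\beta,\qquad |u-3|>\sqrt6 .
\end{equation}
The left-hand side is an increasing bijection from $\{|u-3|>\sqrt6\}$ to $\{|y-5|>2\sqrt6\}$. Thus $u>3+\sqrt6$ in type IV, $0<u<3-\sqrt6$ in type V, and $u<0$ in type VI.

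\section{Properties of the value function}

Davis \cite{Da} proved that, over bounded stopping times with $\E\tau>0$,
\begin{equation}\label{eq:davis}
\inf_\tau\frac{\E B_\tau^4}{3\E\tau^2}=5-2\sqrt6,\qquad \sup_\tau\frac{\E B_\tau^4}{3\E\tau^2}=5+2\sqrt6 .
\end{equation}
Recall also that $\E B_\tau^4=6\E\int_0^\tau B_s^2ds$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:mom}
For $q,T'>0$ there is $C$ such that, for all stopping times $\tau\le T'$,
\[
\E\int_0^\tau e^{q|B_s|}ds\le C\,\E\tau,\qquad \E\int_0^\tau(s+B_s^2)e^{q|B_s|}ds\le C\,\E\tau^2 .
\]
\end{lemma}

For stopping times $\tau\le1$ with $\E\tau>0$, set
\[
J_\tau(z)=\E\int_0^\tau h\big(t+(T-t)s,\,x+\sqrt{T-t}\,B_s\big)ds,\qquad F_\tau=\frac{J_\tau}{\E\tau},\qquad \Gamma=\sup_\tau F_\tau .
\]
We call $\Gamma$ the index. We also put $\theta(z)=\E\tau_z$.

\begin{proposition}\label{prop:w}
\begin{enumerate}
\item[(i)] $\cC=\{\Gamma>0\}$, $\Gamma\ge h$, and $\Gamma^{h-\lambda}=\Gamma^h-\lambda$ for constants $\lambda$.
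\item[(ii)] $\Gamma$ and $w$ are continuous in $(h,z)$. They are locally Lipschitz and semiconvex in $z$, with uniform constants.
\item[(iii)] Away from $t=T$ we have $|\nabla w|+|w_{xx}|\le Ce^{k|x|}$. The derivative $w_x$ is continuous and vanishes on $\cS$, and $\cL w=-h\one_\cC$ a.e.
\item[(iv)] If $z\in\cC$ and $\tau\le1$ is the Brownian rescaling of $\tau_z$, then
\begin{equation}\label{eq:grad}
w(z)=\theta(z)F_\tau(z),\qquad \nabla w(z)=\frac{\theta(z)}{T-t}\,\nabla\big((T-t)F_\tau\big)(z).
\end{equation}
In particular $|\nabla w|\le C\theta$ in $\cC$, locally uniformly in $D$.
\item[(v)] If $z\in\cS$, then either $h(z)<0$ or $h(z)=h_x(z)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By scaling, $w=(T-t)\sup_\tau J_\tau$. This gives (i), where $\Gamma\ge h$ comes from small deterministic $\tau$. By Lemma \ref{lem:mom}, away from $t=T$ the functions $F_\tau$ and their first two derivatives are bounded by $e^{k|x|}$ times a seminorm of $h$, independently of $\tau$. Since $F_\tau$ is linear in $h$, we get (ii), the bound on $\nabla w$ and the lower bound on $w_{xx}$. The upper bound follows from $\cL w\le-h$, and the continuity of $w_x$ by interpolation. As $w_t=w_{xx}=0$ a.e.\ on $\cS$, (iii) holds. In (iv), the function $(T-t)J_\tau$ touches $w$ from below at $z$.

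For (v), note that $h\le\Gamma\le0$ on $\cS$. Take a bounded $\tau$ with $M=\E\int_0^\tau B_sds\ne0$, such as a truncated exit time from $(-1,2)$. If $h(z)=0$, rescaling and reflecting $\tau$ gives the payoffs $\pm r^3Mh_x(z)+O(r^4)$. So $z\in\cS$ forces $h_x(z)=0$.
\end{proof}

The subdifferential $\partial\Gamma(z)$ is the set of vectors $p$ such that
\begin{equation}\label{eq:sub}
\Gamma(z+\zeta)\ge\Gamma(z)+p\cdot\zeta-C|\zeta|^2\quad\text{for small }\zeta ,
\end{equation}
where $C$ is such that $\Gamma+C|z|^2$ is convex nearby. This set is compact, convex and upper semicontinuous in $(h,z)$. We call $z$ \emph{critical} if $0\in\partial\Gamma(z)$. The next lemma is a form of Sard's theorem; compare \cite{PZ}.

\begin{lemma}\label{lem:sard}
The critical values of $\Gamma$ form a Lebesgue null set.
\end{lemma}

\begin{proof}
Fix a small closed ball $O$ and let $\hat\Gamma(z)=\min_{z'\in O}\{\Gamma(z')+2C|z-z'|^2\}$. This function is semiconcave. It is also semiconvex, because $\hat\Gamma(z)+2C|z|^2$ is the minimum over $z'$ of the jointly convex function $\Gamma(z')+C|z'|^2+C|z'-2z|^2$. Hence $\hat\Gamma\in C^{1,1}(\R^2)$. At a critical $z\in O$, \eqref{eq:sub} gives $\hat\Gamma(z)=\Gamma(z)$. Since $\hat\Gamma(z+\zeta)\le\Gamma(z)+2C|\zeta|^2$, also $\nabla\hat\Gamma(z)=0$. By Bates \cite{Ba}, the critical values of a $C^{1,1}$ function on $\R^2$ form a null set.
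\end{proof}

We shall also use a probabilistic version of Caffarelli's non-degeneracy argument.

\begin{lemma}\label{lem:nd}
Let $Q=z+[0,r^2]\times[-r,r]\subset D$, $c>0$ and $\tau=\tau_z\wedge r^2\wedge\inf\{s:|B_s|=r\}$.
\begin{enumerate}
\item[(i)] Let $z\in\cC$ and let $v$ vanish on $\cS$. If $v(z)\ge\E[c\tau+v(z+Z_\tau)]$ and $v(z+Z_\tau)\ge-cr^2/4$, then $v(z)>0$.
\item[(ii)] If $h\le-c$ and $w\le cr^2/4$ on $Q$, then $z\in\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $r^2\prob(z+Z_\tau\notin\cS)\le\E[\tau+B_\tau^2]=2\E\tau$, so $v(z)\ge c\,\E\tau/2>0$. If (ii) failed, (i) would apply to $v=-w$.
\end{proof}

Suppose that rescaled value functions and rewards converge locally uniformly to $w_0$ and $h_0$. Compact subsets of $\{w_0>0\}$ then lie eventually in the rescaled continuation regions. By (ii), compact subsets of $\operatorname{int}\{w_0=0\}\cap\{h_0<0\}$ lie eventually in the rescaled stopping regions. We refer to this as \emph{convergence of the regions}.

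\section{Properties of the optimal boundary}

Let $\Gamma(z)=0$ with $z$ not critical. We call $z$ \emph{singular} if $\partial\Gamma(z)$ contains a vector $(p,0)$, and \emph{regular} otherwise.

In both cases there is a direction $e$ whose scalar product with all subgradients is at least $c>0$, for all pairs near $(h,z)$. For these rewards, $\partial\cC=\{\Gamma=0\}$ is near $z$ a Lipschitz arc without critical points. The arc separates $\cC$ from the interior of $\cS$ and depends continuously on the reward. Locally, $\cS$ contains an open cone with vertex $z$.

If $z$ is regular we can take $e=(0,\pm1)$. The arc is then a Lipschitz graph over $t$, made of regular points. If $z$ is singular, the sign of $p$ is well defined and is the same for all nearby singular pairs. By \eqref{eq:sub}, with uniform constants,
\begin{equation}\label{eq:par}
z+\{(t,x):\ Cx^2<t\operatorname{sgn}p<c\}\subset\cC .
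\end{equation}

\subsection{Regular points}
If $\Gamma(z)=h(z)=0$, then $\nabla h(z)\in\partial\Gamma(z)$ and $h_x(z)=0$. So $h<0$ at regular points, and the next lemma shows that the boundary is smooth there. The argument is the usual one for the Stefan problem \cite{Sc}.

\begin{lemma}\label{lem:smooth}
Let $b$ be Lipschitz on $[t_0,t_1]$, with graph in $\cS\cap\{h<0\}$. Suppose that $\{t_0<t<t_1,\ 0<x-b(t)<\delta\}\subset\cC$. Then $b\in C^\infty([t_0,t_1))$. The same holds if $\cC$ lies below the graph.
\end{lemma}

\begin{proof}
Points of a Lipschitz graph are regular for Brownian motion, so $\theta$ tends to $0$ there. By \eqref{eq:grad}, so do $w_t$ and $w_x$. In the variable $y=x-b(t)$ each of them solves $v_t+\frac12v_{yy}-b'v_y=f$, with $f=-h_t$ or $-h_x$, and vanishes at $y=0$. The boundary $L^p$ estimates \cite[Ch.~VII]{Li} show that $w_{tx}$ and $w_{xx}$ are H\"older continuous up to the graph. The equation is backward in time, so the estimates hold down to $t_0$.

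On the graph $w_{xx}=-2h>0$. Differentiating $w_x(t,b(t))=0$ gives $b'=w_{tx}/(2h)$, so $b'$ is H\"older. If $b'\in C^{\eta/2}$ with $\eta\notin\mathbb N$, the Schauder estimates for $w_t$ give $b'\in C^{(\eta+1)/2}$. Now iterate.
\end{proof}

\subsection{Singular points where the reward vanishes}
A \emph{tangency point} is a point where $h=h_x=0$. It is \emph{non-degenerate} if $\alpha\beta\ne0$. It is \emph{strict} if, for some $c>0$,
\begin{equation}\label{eq:strict}
J_\tau(z)\le-c\,\E\tau^2\quad\text{for all }\tau\le1 .
\end{equation}
At a strict tangency point $\Gamma(z)=0$ and $(\alpha,0)\in\partial\Gamma(z)$.

\begin{proposition}\label{prop:tan}
Let $z$ be a non-degenerate strict tangency point of $h$. Every $h'$ near $h$ has exactly one tangency point $z'$ near $z$, and it is non-degenerate and strict. If $z$ is not critical, then it is of type IV, V or VI, and $z'$ is the only singular point of $h'$ near $z$.
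\end{proposition}

\begin{proof}
\emph{Step 1 (persistence and growth).} The Jacobian of $(h,h_x)$ at $z$ is $2\alpha\beta$, so $z'$ is given by the implicit function theorem. As functions of $(s,B_s)$, the integrands of $J^{h'}_\tau(z')$ and $J^h_\tau(z)$ both vanish at $(0,0)$ together with their space derivatives. They therefore differ by at most $o(1)(s+B_s^2)e^{q|B_s|}$, for some $q$, as $h'\to h$. By Lemma \ref{lem:mom}, \eqref{eq:strict} holds at $z'$ with a uniform $c$.

Let $\zeta=(t,x)$ with $r^2=|t|+x^2$ small. Then $h'(z'+\zeta)=O(r^2)$ and $h'_x(z'+\zeta)=O(r)$. The same Taylor expansion and Young's inequality give
\[
J^{h'}_\tau(z'+\zeta)\le-(c-Cr)\E\tau^2+Cr^2\E\tau+Cr\,\E\!\int_0^\tau\!|B_s|ds\le-\tfrac c2\E\tau^2+C'r^2\E\tau .
\]
The left-hand side is non-negative at the optimal time. Hence, uniformly,
\begin{equation}\label{eq:r4}
w^{h'}(z'+\zeta)\le Cr^4,\qquad \E\tau_{z'+\zeta}^2\le Cr^4 .
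\end{equation}

\emph{Step 2 (the model solution).} Let $h_0=\alpha t+\beta x^2$. Applying \eqref{eq:strict} to rescalings of a bounded $\tau$ gives $\frac\alpha2\E\tau^2+\frac\beta6\E B_\tau^4\le-c'\E\tau^2$. By \eqref{eq:davis} this is \eqref{eq:adm}. With $u$ as in \eqref{eq:u}, define
\[
P=\beta(x^2-ut),\qquad w_0=\frac{\beta}{2(u-3)}\,(x^2-ut)^2\,\one_{\{P>0\}}\ \ge0 .
\]
Direct computation gives $\cL w_0=-h_0$ on $\{P>0\}$, and
\[
h_0=\frac{u-1}{u-3}\,P-\frac{2\beta}{u-3}\,x^2 .
\]
Both fractions are positive. So $h_0<0$ on $\{P<0\}$, and $\cL w_0\le-h_0$ a.e.

Let $\tau_0$ be the exit time of $\zeta+Z$ from $\{P>0\}$. The polynomial
\[
\psi=x^4-6tx^2+3t^2=\big(x^2-(3+\sqrt6)t\big)\big(x^2-(3-\sqrt6)t\big)
\]
satisfies $\cL\psi=0$. For each of the three ranges of $u$ we have $\psi\ge c(t^2+x^4)$ on $\{P\ge0\}$. Optional sampling then gives $\E\tau_0^2<\infty$. For any $\tau$ with $\E\tau^2<\infty$, the variable $\tau^2+\sup_{s\le\tau}B_s^4$ is integrable. Hence It\^o's formula and dominated convergence yield $w_0(\zeta)=\E\int_0^{\tau_0}h_0(\zeta+Z_s)ds$.

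\emph{Step 3 (blow-up).} Let $h_j\to h$ have tangency points $z_j\to z$, and let $r_j\to0$. Put $w_j(t,x)=r_j^{-4}w^{h_j}(z_j+(r_j^2t,r_jx))$. The rescaled rewards converge to $h_0$. By \eqref{eq:r4} and the local bound on $\cL w_j$, a subsequence converges locally uniformly to some $w_\infty\le C(t^2+x^4)$, and $\cL w_\infty=-h_0$ on $\{w_\infty>0\}$.

Using truncations of $\tau_0$ as stopping rules gives $w_\infty\ge w_0$. The exit time $\tau_\infty$ from $\{w_\infty>0\}$ is at most the lower limit of the optimal times for $w_j$. So $\E\tau_\infty^2<\infty$, by \eqref{eq:r4} and Fatou's lemma. It follows that
\[
w_\infty(\zeta)=\E\int_0^{\tau_\infty}h_0(\zeta+Z_s)ds\le w_0(\zeta).
\]
Thus $w_j\to w_0$, and the regions converge to $\{P>0\}$ and $\{P<0\}$.

\emph{Step 4 (isolation).} Let $z$ be non-critical. Suppose that $h_j$ has a singular point $z_j'\ne z_j$ with $z_j'\to z$. Take for $r_j$ the parabolic distance between $z_j$ and $z_j'$. Along a subsequence the rescaled points $z'_j$ converge to some $\zeta\ne0$ with $P(\zeta)=0$, so $P_x(\zeta)\ne0$. By \eqref{eq:par}, $\{P\ge0\}$ contains one of the sets $\zeta+\{\pm t>Cx^2\}$. This contradicts $P_x(\zeta)\neq0$.

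The two halves of the arc through $z$ therefore consist of regular points, and so are smooth graphs over $t$. Their asymptotics follow from Step 3.
\end{proof}

\subsection{Singular points where the reward is negative}
Let $z$ be singular with $h(z)<0$. We centre the coordinates at $z$ and divide $h$ and $w$ by $|h(z)|$, so that $h(0)=-1$. For $s\ge s_0\ge0$ put
\[
w_r(t,x)=r^{-2}w(r^2t,rx),\qquad U(s,\xi)=e^sw(e^{-s},e^{-s/2}\xi),\qquad \Sigma_s=\{\xi:U(s,\xi)=0\}.
\]
Norms and scalar products are those of $L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure. The operator $\cM=\frac12\partial_{\xi\xi}-\frac12\xi\partial_\xi+1$ has eigenvalue $1-i/2$ on the Hermite polynomial $H_i$. For $m\in[0,1]$ let $q_m=m+(1-m)\xi^2$, so that $\cM q_m=1$. By Proposition \ref{prop:w}(iii), $V=U-q_m$ satisfies
\begin{equation}\label{eq:V}
V_s=\cM V+\one_{\Sigma_s}+\omega,\qquad |\omega|=|1+h|\one_{\{U>0\}}\le Ce^{-s/2}e^{(k+1)|\xi|}.
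\end{equation}

\begin{lemma}\label{lem:blow}
There is $m=m(z)\in[0,1]$ such that $w_r\to w_0$ locally uniformly, where $w_0=mt+(1-m)x^2$ for $t\ge0$. The number $m$ is continuous on singular pairs $(h,z)$ with $h(z)<0$, and $m=0$ if and only if $p<0$. If $m=0$ then $w_0=x^2$, and if $m=1$ then $w_0=t^+$. If $0<m<1$ then $\{w_0=0\}=\{x^2\le-\xi_0^2t\}$ with $0<\xi_0<\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1 (limits).} We have $w_r\le C(|t|+x^2)e^{k|x|}$, and the family is precompact. By \cite[Thm.~1.2 and its proof]{LM} and \cite[Lemmas 6.2, 6.3]{CPS}, on $\{t\ge0\}$ any limit $w_0$ equals $0$, $(x^\pm)^2$, or $mt+(1-m)x^2$ with $m\in[0,1]$. For $t<0$, \eqref{eq:dpp} gives
\begin{equation}\label{eq:neg}
w_0(t,x)=\sup_{\tau\le|t|}\E\big[-\tau+w_0(0,x+B_\tau)\one_{\{\tau=|t|\}}\big].
\end{equation}
In the first two cases this yields $w_0\le(x^\pm)^2$ for all $t$. Convergence of the regions then contradicts \eqref{eq:par}. So the third case holds.

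For $m=0$ and $m=1$, \eqref{eq:neg} gives the stated $w_0$. For $0<m<1$, $w_0$ is parabolically homogeneous, and it is convex and even in $x$. It is at least $mt+(1-m)x^2$. Also $w_0(-1,x)=0$ for small $x$, because $\E[(x+B_\tau)^2\one_{\{\tau=1\}}]\le(1+|x|)^2\E\tau$. This gives the zero set.

\emph{Step 2 (monotonicity).} Consider the Weiss energy $W(s)=\langle U,1\rangle-\frac12\langle U,\cM U\rangle$. Since $U_s=0$ a.e.\ on $\{U=0\}$,
\[
W'=\langle U_s,\omega-U_s\rangle\le\tfrac14\|\omega\|^2\le Ce^{-s}.
\]
For any $m\in[0,1]$ and $V=U-q_m$ we have $W=\frac12-\frac12\langle V,\cM V\rangle$. By Step 1, $W\to\frac12$ along a sequence. Hence $\langle V,\cM V\rangle\le Ce^{-s}$ for all $s$. As $V\le0$ on $\Sigma_s$, \eqref{eq:V} gives $\frac d{ds}\|V\|^2\le Ce^{-s}+Ce^{-s/2}\|V\|$. Therefore
\begin{equation}\label{eq:mon}
\|U(s')-q_m\|\le\|U(s)-q_m\|+Ce^{-s/2}\qquad(s'\ge s,\ m\in[0,1]),
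\end{equation}
with a uniform $C$. This proves that the limit is unique. Letting $s'\to\infty$ at a nearby singular pair proves that $m$ is continuous.

\emph{Step 3 (the sign of $p$).} If $m>0$, then $(t,0)\in\cS$ for small $t<0$, and \eqref{eq:par} forces $p>0$. Suppose that $m=0$ and $p>0$. Points of $\cS$ near the origin satisfy $x^2=o(|t|)$, so by \eqref{eq:par} none has $t>0$. Hence $\theta(t,0)\ge c$ for small $t>0$. Interior estimates for $w_r$ near $(1,0)$ give $\nabla w(t,0)\to0$ as $t\downarrow0$. By \eqref{eq:grad}, the corresponding $F_\tau$ and $\nabla F_\tau$ tend to $0$ at $(t,0)$. Since $\Gamma\ge F_\tau$, in the limit $\Gamma(\zeta)\ge-C|\zeta|^2$. So $z$ is critical, a contradiction.
\end{proof}

The case $m=1$ needs a finer analysis. From now on let
\[
V=U-1,\qquad N(s)=\|V(s)\|,\qquad a(s)=\tfrac12\langle V(s),H_2\rangle,\qquad H_2=\xi^2-1 .
\]
Note that $a(\infty)=1-m$. We call $z$ \emph{flat} if $N(s)=O(e^{-s/8})$.

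\begin{lemma}\label{lem:one}
Let $m(z)=1$.
\begin{enumerate}
\item[(i)] If $z$ is flat, there is a set $\Omega=\{C_0|x|^{9/4}<t<\rho_0\}$ such that $z'+\Omega\subset\cC^{h'}$ for all flat pairs $(h',z')$ near $(h,z)$.
\item[(ii)] If $z$ is not flat, then all nearby singular pairs have $m=1$ and are not flat. For large $s$, the function $\eps=-a$ is positive and $|\eps'|\le C\eps^3$. Points $(t,x)\ne0$ of $\partial\cC$ satisfy $t\sim\eps(\log x^{-2})\,x^2$ as they tend to the origin.
\end{enumerate}
\end{lemma}

\begin{proof}
Steps 1 and 2 apply to every singular pair near $(h,z)$, with uniform constants.

\emph{Step 1 (expansion).} Put
\[
n(s)=e^{-s/8}\max\Big\{1,\ \sup_{s_0\le s'\le s}e^{s'/8}N(s')\Big\}.
\]
Then $N\le n$, $e^{-s/2}\le n^3$, and $e^{s/8}n$ is non-decreasing. By \eqref{eq:mon}, $n(s')\le Cn(s)$ for $s'\ge s$.

Since $V=-1$ on $\Sigma_s$, \eqref{eq:V} and Kato's inequality give $|V|_s\le\cM|V|+|\omega|$. By hypercontractivity \cite{Ne}, $e^{2\cM}$ maps $L^2(\gamma)$ boundedly into $L^{1+e^2}(\gamma)\subset L^6(\gamma)$. For $s\ge s_0+2$ we obtain
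\[
\gamma(\Sigma_s)^{1/6}\le\|V(s)\|_{L^6(\gamma)}\le CN(s-2)+Ce^{-s/2}\le Cn(s).
\]
So the source $\one_{\Sigma_s}+\omega$ in \eqref{eq:V} has norm at most $Cn^3$. The components of $V$ along $H_0$ and $H_1$ are bounded in $s$, hence at most $C\int_s^\infty e^{-(s'-s)/2}n(s')^3ds'$. The projection on the $H_i$ with $i\ge3$ has norm at most $Ce^{-s/2}+C\int_{s_0}^se^{-(s-s')/2}n(s')^3ds'$. Both bounds are $O(n(s)^3)$. Thus
\begin{equation}\label{eq:exp}
\|V-aH_2\|+|a'|\le Cn^3 .
\end{equation}

\emph{Step 2 (dichotomy).} Let $\delta$ be small. Since $m(z)=1$, we can fix $s_1\ge s_0+2$ with $n(s_1)<\delta$ at $(h,z)$, and so at all nearby singular pairs. Then $n\le C\delta$ on $[s_1,\infty)$.

Suppose first that $|a|\le n/2$ on $[s_1,\infty)$. As $\|H_2\|=\sqrt2$, \eqref{eq:exp} gives $N<n$ there. So $e^{s/8}n$ is constant and
\begin{equation}\label{eq:flat}
N(s)\le\delta e^{-(s-s_1)/8}\qquad(s\ge s_1).
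\end{equation}

Suppose instead that $|a(s_2)|>n(s_2)/2$ for some $s_2\ge s_1$. As long as $|a|\ge n/2$, \eqref{eq:exp} gives $|a'|\le|a|/8$ and $N\le\frac32|a|$. Then $e^{s/8}|a|$ is non-decreasing, and
\[
e^{s/8}n(s)\le\max\big\{e^{s_2/8}n(s_2),\ \tfrac32e^{s/8}|a(s)|\big\}<2e^{s/8}|a(s)| .
\]
So $|a|>n/2$ for all $s\ge s_2$. In particular $a$ keeps its sign and $|a'|\le C|a|^3$. Hence $|a|\ge cs^{-1/2}$ for large $s$, and the point is not flat. Nearby flat pairs therefore all satisfy \eqref{eq:flat}.

\emph{Step 3 (the sign of $a$).} Let $z$ be non-flat. For large $s$, $\Sigma_s$ does not meet $[-1,1]$. So
\begin{equation}\label{eq:a}
a'=\tfrac12\int_{\Sigma_s}H_2\,d\gamma+O(e^{-s/2})\ge-Ce^{-s/2}.
\end{equation}
As $a(\infty)=0$, we get $a\le Ce^{-s/2}$. Since $|a|\ge cs^{-1/2}$, the sign of $a$ is negative. The inequality $a(s_2)<-n(s_2)/2$ passes to nearby singular pairs. By Step 2 they are not flat and have $1-m=a(\infty)\le0$, so $m=1$.

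\emph{Step 4 (locating the boundary).} Let $r=e^{-s/2}$, $|t|\le\frac12$ and $|x|\le2$. The density of $x+B_{1-t}$ with respect to $\gamma$ is bounded in $L^2(\gamma)$. So for any $\Phi\in L^2(\gamma)$, \eqref{eq:dpp} gives
\begin{equation}\label{eq:Phi}
w_r(t,x)=\sup_{\tau\le1-t}\E\big[-\tau+\Phi(x+B_\tau)\one_{\{\tau=1-t\}}\big]+O\big(r+\|U(s)-\Phi\|\big).
\end{equation}
At a flat pair take $\Phi=1$ and use \eqref{eq:flat}. In the original variables this gives $w(t,x)\ge t-C\max(2t,x^2)^{9/8}$ for $t>0$ near the origin. This proves (i).

In case (ii) let $\Theta=(1+\eps)t-\eps x^2$ with $\eps=\eps(s)$, and take $\Phi=\Theta(1,\cdot)^+$. By \eqref{eq:exp} and $U\ge0$, the error in \eqref{eq:Phi} is $O(\eps^3)$. Since $\cL\Theta=1$, the supremum at $\zeta=(t,x)$ is at least $\Theta^+(\zeta)$ and at most
\[
\Theta(\zeta)+\E\sup_{v\le1}\Theta^-(\zeta+Z_v)\le\Theta^+(\zeta)+\E\sup_{v\ge0}\big(2\eps xB_v-\tfrac v2\big)+\E\sup_{v\le1}\big(\eps B_v^2-\tfrac v2\big).
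\]
The first expectation on the right equals $4\eps^2x^2$. The second is $O(\eps^2)$: split $[0,1]$ dyadically and use $(y-c)^+\le y^2/c$. Thus $w_r=\Theta^++O(\eps^2)$.

Near $(0,\pm1)$, points with $\Theta>C\eps^2$ are therefore continuation points. Points with $\Theta<-C'\eps^2$ are stopping points, by Lemma \ref{lem:nd}(ii) with radius a large multiple of $\eps$. By Lemma \ref{lem:blow}, points of $\partial\cC$ near the origin satisfy $t=o(x^2)$. Choosing $r=|x|$ gives $t/x^2=\eps+O(\eps^2)$.
\end{proof}

\begin{proposition}\label{prop:neg}
Let $z$ be singular and not flat, with $h(z)<0$. Then $z$ is of type I, II or III according as $m=0$, $0<m<1$ or $m=1$. Every $h'$ near $h$ has exactly one singular point near $z$, and it is not flat and has the same type.
\end{proposition}

\begin{proof}
\emph{Step 1 (isolation and persistence).} If $m=0$, points of $\cS$ satisfy $x^2=o(|t|)$, and \eqref{eq:par} shows that $t>0$ on $\cS\setminus\{0\}$ near the origin. So $z$ is a strict local minimum of $t$ along the arc $\partial\cC$. The same holds if $m=1$, by Lemma \ref{lem:one}(ii). If $0<m<1$, then $x^2\sim-\xi_0^2t$ on the arc, and $z$ is a strict local maximum.

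By Lemmas \ref{lem:blow} and \ref{lem:one}, all nearby singular pairs are non-flat and fall in the same one of these three cases. The arc of $h'$ is close to that of $h$, so it has a local extremum of $t$ near $z$. Such a point is not regular, so it is singular. Two singular points would be strict extrema of the same kind, with an extremum of the opposite kind between them. That is impossible, so the singular point is unique. In particular the two halves of the arc at $z$ are smooth graphs $b_\pm$. This settles type II.

\emph{Step 2 (type I).} Let $m=0$, so that $b_\pm=o(\sqrt t)$. For small $r$ consider
\[
v=rw_x-w-\frac{r^2}{16T}\,\theta
\]
on the part of $(0,2r^2]\times[-2r,2r]$ where $x\ge b_+(t)$. There $rw_x-w=2rx-x^2+o(r^2)\ge-o(r^2)$, so $v\ge-r^2/8$. In $\cC$ we have $\cL v=-rh_x+h+r^2/(16T)\le-\frac12$. It\^o's formula for $w$ and $w_x$, and the strong Markov property for $\theta$, show that Lemma \ref{lem:nd}(i) applies with $c=\frac12$. Hence $w_x\ge c'\theta$ on $\{t>0,\ x>b_+(t)\}$ near the origin.

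By \eqref{eq:grad}, $|w_t|\le Cw_x$ on this set. So $b_+$ is Lipschitz up to $t=0$, and smooth up to $t=0$ by Lemma \ref{lem:smooth}. The same holds for $b_-$. The slopes differ because $\cS$ contains a cone with vertex $z$.

\emph{Step 3 (type III).} Let $m=1$, $s=\log(1/t)$ and $s'=\log b_\pm(t)^{-2}$. By Lemma \ref{lem:one}(ii), $s-s'=\log(1/\eps(s'))+o(1)$ and $\eps^{-2}$ is Lipschitz. So $\eps(s)\sim\eps(s')$ and $b_\pm(t)^2\sim t/\eps(s)$.

Put $y=1/(2\eps)$, which tends to infinity and is $O(\sqrt s)$. Within $|\xi|\le ce^{s/2}$, the set $\Sigma_s$ is the complement of an interval with endpoints $\pm(1+o(1))\sqrt{2y}$. By \eqref{eq:a}, $-\eps'=e^{-(1+o(1))y}$, and hence $y'=e^{-(1+o(1))y}$. Integration gives $y\sim\log s$. That is, $b_\pm(t)^2\sim2t\log\log(1/t)$.
\end{proof}

\subsection{Characterisation of the generic boundary}
It remains to remove the flat points. The set $\Omega$ of Lemma \ref{lem:one} is so wide that solutions in it have a value and a slope at its vertex. We may assume $|x|<\frac12$ on $\Omega$. The next lemma is proved in the Appendix.

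\begin{lemma}\label{lem:wide}
Let $v$ be smooth in $\Omega$ with $\cL v=f$, where $f$ is smooth on $[0,\rho_0]\times[-1,1]$ and $M=\sup|v|+\|f\|_{C^3}<\infty$. There are numbers $\pi_0v$ and $\pi_1v$, bounded by $CM$, such that
\[
|v(t,0)-\pi_0v|+|v_x(t,0)-\pi_1v|\le CMt\qquad(0<t\le\rho_1).
\]
The constants $C$ and $\rho_1$ depend only on $\Omega$.
\end{lemma}

\begin{proposition}\label{prop:flat}
Let $z_*$ be a flat point of $h_*$. There are $\phi\in\cA$ and a closed ball $O$ centred at $z_*$ with this property: for every $h$ near $h_*$ and almost every small $\lambda$, the reward $h+\lambda\phi$ has no flat point in $O$.
\end{proposition}

\begin{proof}
\emph{Step 1 (choice of $\phi$).} Let $\chi\ge0$ be smooth, with integral $1$ and support in $(t_*+\delta,t_*+2\delta)$. Let $O$ have radius $\delta/2$, and put
\[
\phi=\chi(t)\,\frac{e^{\sigma(x-x_*)}-1}{\sigma}.
\]
Take a reward near $h_*$ with a flat point $z\in O$. We apply $\pi=(\pi_0,\pi_1)$ to functions on $z+\Omega$. Let $v(\zeta)=\E\int_0^{\tau_\zeta}\phi(\zeta+Z_s)ds$, and let $v_0$ be the same integral taken up to maturity.

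The function $v-v_0$ is bounded on $z+\Omega$ independently of $\delta$, solves $\cL(v-v_0)=0$ there, and vanishes for $t\ge t_*+2\delta$. So $\pi(v-v_0)=O(\delta)$ by Lemma \ref{lem:wide}. Computing $v_0$ gives $\pi v=(0,1)+O(\delta)$. The blow-up at $z$ is $|h(z)|t^+$, and the convergence is smooth near $(1,0)$. Hence
\[
\pi w=\pi w_x=(0,0),\qquad \pi w_t=(|h(z)|,O(1)).
\]
We fix $\delta$ so small that $\pi v$ and $\pi w_t$ are linearly independent for all such pairs.

\emph{Step 2 (tangent directions).} Fix $h$ near $h_*$ and write $w^\lambda=w^{h+\lambda\phi}$. Let $E$ be the set of $(z,\lambda)$ with $\lambda$ small and $z\in O$ flat for $h+\lambda\phi$. The map $\lambda\mapsto w^\lambda(\zeta)$ is convex, and the function $v(\zeta)$ of Step 1 is a subgradient. So for $\lambda$ outside a countable set, $\partial_\lambda w^\lambda=v$ at all rational points.

Take such a $\lambda$, and let $(z_j,\lambda_j)\to(z,\lambda)$ in $E$, at distance $\Delta_j>0$. Suppose that $(z_j-z,\lambda_j-\lambda)/\Delta_j\to(e_1,e_2,e_3)$. On $\Omega$ define
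\[
d_j=\frac{w^{\lambda_j}(z_j+\cdot)-w^\lambda(z+\cdot)}{\Delta_j}.
\]
These functions are uniformly bounded, the $\cL d_j$ are bounded in $C^3$, and $\pi d_j=0$. By interior estimates $d_j\to d=e_1w^\lambda_t+e_2w^\lambda_x+e_3v$ in $C^1_{\rm loc}(\Omega)$, the limit being identified at rational points. Lemma \ref{lem:wide} gives $|d_j(t,0)|+|\partial_xd_j(t,0)|\le Ct$, so $\pi d=0$. By Step 1, $e_1=e_3=0$.

\emph{Step 3 (conclusion).} Discard the countably many exceptional $\lambda$. At each remaining point $(t,x,\lambda)$ of $E$ we have $|t'-t|+|\lambda'-\lambda|=o(|x'-x|)$ along $E$. So these points form a countable union of sets on each of which $\lambda$ is a Lipschitz function of $x$, with zero derivative at non-isolated points. The image of such a function is a null set.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\cK\subset(0,T)\times\R$ be compact. There is an open set $\cG\subset\cR$, dense in $h+\cA$ for every $h\in\cR$ and hence dense in $\cR$, such that each $h\in\cG$ has the following properties.
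\begin{enumerate}
\item[(a)] Near all but finitely many points of $\partial\cC\cap\cK$, the boundary is a $C^\infty$ graph $x=b(t)$ separating $\cC$ from the interior of $\cS$. Each exceptional point is of one of the types I--VI.
\item[(b)] Every reward close to $h$ has exactly one exceptional point near each of these points, of the same type, and no other in $\cK$.
\item[(c)] The value function is not differentiable at points of types II and III. It is $C^1$ near every other point of $\cK$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cG$ be the set of rewards that satisfy, in $\cK$:
\begin{enumerate}
\item[(G1)] every tangency point is non-degenerate, and is strict or lies in $\cC$;
\item[(G2)] no zero of $\Gamma$ is critical;
\item[(G3)] there is no flat point.
\end{enumerate}

\emph{Step 1 (structure and openness).} The singular points in $\cK$ form a compact set. By Propositions \ref{prop:w}(v), \ref{prop:tan} and \ref{prop:neg} they are isolated, of types I--VI, and persistent. With Lemma \ref{lem:smooth} this proves (a) and (b).

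Condition (G1) is open by Proposition \ref{prop:tan}, and (G2) by upper semicontinuity. If the limiting reward satisfies (G1) and (G2), a limit in $\cK$ of flat pairs is flat, by Propositions \ref{prop:tan} and \ref{prop:neg}. So, given (G1) and (G2), having no flat point in a closed subset of $\cK$ is an open condition. Hence $\cG$ is open.

\emph{Step 2 (density).} We make finitely many small perturbations in $\cA$. Each is small enough to preserve the open conditions already obtained.

The tangency points of $h+\lambda_0+\lambda_1e^{\sigma x}$ are the preimages of $(\lambda_0,\lambda_1)$ under the map $(h_x/\sigma-h,\,-e^{-\sigma x}h_x/\sigma)$. At a regular value they are all non-degenerate, and Sard's theorem provides small regular values. Only finitely many tangency points then lie in $\cK$. If one of them, $(t_i,x_i)$, lies in $\cS$, we subtract $\lambda(t-t_i)$ with $\lambda>0$ small. It remains a non-degenerate tangency point and becomes strict. Treating the points in turn gives (G1).

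Subtracting a small constant gives (G2), by Proposition \ref{prop:w}(i) and Lemma \ref{lem:sard}. The flat points in $\cK$ now form a compact set. We cover it by the interiors of finitely many balls from Proposition \ref{prop:flat}. Small perturbations create no flat point in $\cK$ outside these balls. Clearing the balls one at a time gives (G3).

\emph{Step 3 (the value function).} A semiconvex function that is differentiable on an open set is $C^1$ there. At $z\in\partial\cC$ we have $w_x=0$, so $w$ is differentiable at $z$ if $w(z+(t,0))=o(|t|)$. This holds at regular points, where $w\le C(x-b(t))^2$. It holds at type I by Lemma \ref{lem:blow}, and at types IV--VI by \eqref{eq:r4}. At types II and III, $w(z+(t,0))=m|h(z)|t^++o(|t|)$ with $m>0$.
\end{proof}

\section{The annuity purchase and examples}

We return to \eqref{eq:H}. Let $\cS_t$ be the set of wealth levels $X>0$ at which it is optimal to buy at time $t$. The open cases in \cite[Sec.~6]{DS} have $\ell>0$, with $g$ increasing through zero, and either $K<0$ or $K>0$. The next result needs no genericity and allows any smooth $g$. Put
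\[
\tilde g(t)=e^{\nu t-\int_0^tr}g(t),\qquad \bar g(t)=\sup_{t<s\le T}\frac1{s-t}\int_t^s\tilde g(v)\,dv .
\]

\begin{theorem}\label{thm:ann}
Let $r,g,\ell\in C^\infty([0,T])$, $\ell>0$ and $K\ne0$. The set $I=\{t\in(0,T):K\bar g(t)<0\}$ is open, and there is a $C^\infty$ function $b:I\to(0,\infty)$ such that, for $t\in(0,T)$:
\begin{enumerate}
\item[(i)] if $K<0$, then $\cS_t=(0,b(t)]$ for $t\in I$, and $\cS_t=(0,\infty)$ otherwise;
\item[(ii)] if $K>0$, then $\cS_t=[b(t),\infty)$ for $t\in I$, and $\cS_t=\emptyset$ otherwise.
\end{enumerate}
Moreover $b\to\infty$ at the boundary points of $I$ in $(0,T)$.
\end{theorem}

\begin{proof}
Write $F_\tau=A_\tau(t)e^{\sigma x}+KL_\tau(t)$, where $0<c\le L_\tau\le C$. The function $\kappa=\sup_\tau A_\tau/L_\tau$ is locally Lipschitz, as in Proposition \ref{prop:w}, and
\[
\cS=\{\kappa(t)e^{\sigma x}+K\le0\}.
\]
On $\{K\kappa<0\}$ the boundary is therefore a locally Lipschitz graph, which tends to $+\infty$ as $\kappa\to0$. There are no tangency points, because $K\ell\ne0$. By Proposition \ref{prop:w}(v) and Lemma \ref{lem:smooth}, the graph is $C^\infty$.

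It remains to show that $\kappa$ and $\bar g$ have the same sign. Fix $t$ and undo the time scaling. Let $\tilde\E$ be the expectation with density $e^{\sigma B_s-\sigma^2s/2}$. Up to a positive factor, bounded above and below in $\tau$, the ratio $A_\tau/L_\tau$ equals
\[
\frac1{\E\tau}\,\tilde\E\int_0^\tau\tilde g(t+s)\,ds\ \le\ \bar g(t)\,\frac{\tilde\E\tau}{\E\tau}.
\]
The supremum of the left-hand side over deterministic $\tau$ is $\bar g(t)$. By Cauchy--Schwarz and Lemma \ref{lem:mom},
\[
(\E\tau)^2\le\E\int_0^\tau e^{\sigma B_s}ds\ \E\int_0^\tau e^{-\sigma B_s}ds\le C\,\tilde\E\tau\,\E\tau .
\]
So $\tilde\E\tau/\E\tau$ is bounded below, and the signs agree.
\end{proof}

Thus the upper curve considered in \cite{DS} is always infinite when $\ell>0$. For general affine rewards, which allow time-dependent fees, bounded stopping intervals do occur, as the next proof shows.

\begin{proposition}\label{prop:ex}
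An affine reward in $\cG$ has only points of types I and II in $\cK$. For suitable $\cK$, each of the six types occurs for some reward in $\cG$, and types I and II occur for an affine one.
\end{proposition}

\begin{proof}
For affine $h$ we have $h_{xx}=\sigma h_x$, so (G1) excludes tangency points. Also $w$ is convex in $e^{\sigma x}$, so the sections of $\cS$ are intervals. This excludes type III.

\emph{Types I and II.} Take $t_1<t_2<t_3<t_4<T$ close to $T$, and let $Y=e^{\sigma x-\sigma^2t/2}$, a martingale along $z+Z$. Let $h=\cL G$ for the gain $G=A(t)(Y-1)+L(t)$. We choose smooth $A$ and $L$ as follows: $|A|\le1$, $A=0$ on $[0,t_3]$, $A(t_4)=1$ and $A(T)=-1$; and $0\le L\le L(t_2)=\frac12$, with support in $(t_1,t_3)$.

Stopping at $t_4$ if $Y\ge1$, and at $T$ otherwise, earns $\E|Y_{t_4}-1|>|Y-1|$. So the part of $\cS$ with $t_1\le t\le t_3$ lies in $\{|Y-1|<L(t)\}$. This set lies in the interior of a rectangle $\cK=[t_1,t_3]\times[-R,R]$. From $t=t_2$ and $Y=1$, any rule that waits until $t_3$ earns at most $\E|Y_T-1|<\frac14$, against $\frac12$ for stopping at once. Such rules remain suboptimal for $h+\lambda$ with $\lambda>0$ small, so $\Gamma<0$ somewhere in $\cK$.

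For an affine $h'\in\cG$ near $h$, the set $\cS\cap\cK$ is thus non-empty and avoids $\partial\cK$. An earliest point of it has type I, and a latest point has type II.

\emph{Type III.} Let $h=L(t)-x^2$ and $0<t_1<t_2<T$. Choose $L$ on $[t_2,T]$ with $L(t_2)=-2$ and with integral so large that $w(t_2,0)>0$. Extend it smoothly so that $L\le-1$ on $[t_1,t_2]$ and $L=-M$ on the first half of that interval. For $t\ge t_1$, the value for $h+\frac12$ is bounded independently of $M$ and $x$. Let $\cK=[t_1,t_2]\times[-R,R]$. For large $M$ and $R$, Lemma \ref{lem:nd}(ii) gives $\Gamma\le-\frac12$ on its sides $t=t_1$ and $|x|=R$. For $h'\in\cG$ near $h$, a continuation interval opens at an earliest point of $\overline\cC\cap\cK$. Since $h'<0$ there, the type is III.

\emph{Types IV--VI.} Let $h=\alpha(t-t_0)+\beta x^2$, with $\alpha\beta\ne0$ and \eqref{eq:adm}. By \eqref{eq:davis}, $(t_0,0)$ is a strict tangency point. Take for $\cK$ a ball around it, and apply Proposition \ref{prop:tan} to a nearby $h'\in\cG$.
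\end{proof}

\section{Final remarks and extensions}

By Baire's theorem, the local description in Theorem \ref{thm:main} holds throughout $(0,T)\times\R$ for a dense $G_\delta$ set of rewards. Some restriction on the reward is needed. If $\psi\ge0$ is smooth, then $w=(T-t)(x^2+\psi(t))$ is the value function for $h=-\cL w$. Its stopping region is $\{\psi=0\}\times\{0\}$, which may be a Cantor set.

Two of the four kinds of event are rigid. In a generic problem a stopping interval closes only through type II, so each such closing produces a point where the value function is not differentiable. A continuation interval closes only through type VI, so it does so at a solution of $h=h_x=0$, with a shape that can be read off from $h$.

We have not treated the maturity $t=T$, non-smooth gains, jumps or higher dimensions. We also do not know whether a real-analytic reward can produce infinitely many components of $\cS$ inside a compact set.

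\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:mom}}
Let $p=q+1$ and $\varphi(y)=\cosh(py)-1-p^2y^2/2\ge0$. Then $\varphi''=p^2\varphi+p^4y^2/2$. It\^o's formula, Gronwall's lemma and \eqref{eq:davis} give
\[
\E\int_0^\tau\varphi''(B_s)ds=2\E\varphi(B_\tau)\le C\,\E\int_0^\tau B_s^2ds\le C'\E\tau^2 .
\]
Both claims follow from $y^2e^{q|y|}\le C\varphi''(y)$ and $e^{q|y|}\le C(1+\varphi''(y))$.\hfill$\square$

\subsection*{Proof of Lemma \ref{lem:wide}}
It suffices to bound $\partial_x^iv(t,0)$ for $i\le3$, since the equation then bounds $v_t(t,0)$ and $v_{tx}(t,0)$. After subtracting the heat potential of a cut-off of $f$, we may assume $f=0$ and $|v|\le1$.

Fix $\eta\in(\frac49,\frac12)$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For small $\rho_1$, the set $\{0<t\le4\rho_1,\ |x|\le3t^\eta\}$ lies in $\Omega$. Interior estimates give $|v_x|\le Ct^{-1/2}$ for $t\le2\rho_1$ and $|x|\le2t^\eta$. So $\tilde v=v\,\chi(x/t^\eta)$ satisfies $|\cL\tilde v|\le Ct^{-1}\one_{\{|x|\ge t^\eta\}}$. We represent $\tilde v$ by the heat kernel from time $2\rho_1$. For $t\le\rho_1$ this gives
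\[
|\partial_x^iv(t,0)|\le C+C\int_t^{2\rho_1}\frac{e^{-s^{2\eta}/(4(s-t))}}{s\,(s-t)^{i/2}}\,ds\le C+C\int_0^{2\rho_1}\frac{e^{-s^{2\eta-1}/4}}{s^{1+i/2}}\,ds .
\]
The last integral is finite because $2\eta<1$.\hfill$\square$

\end{document}
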